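# How many generic derivatives determine the tangent vectors to a zero set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider mappings from a separable Banach space to $\mathbf R^l$ whose derivatives of orders up to $k\ge2$ at a given zero are prescribed arbitrarily. For a Baire generic choice of the derivatives of orders $k+1,\dots,\lfloor 3k/2\rfloor$, we prove that the zero sets of all $C^\infty$ mappings with these derivatives have the same contingent cone, and we give a formula for it. In Hilbert space the order $\lfloor 3k/2\rfloor$ cannot in general be lowered, although $k+1$ suffices in finite dimensions. For $k=2$, a generic third derivative determines the cone in the class $C^{3,\theta}$ if $\theta>1/2$, and in general does not if $\theta<1/2$.

*Keywords:* Contingent cone; Abnormal point; 2-regularity; Sufficiency of jets; Baire category

## 1. Introduction

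Let $X$ be a real Banach space, let $F:X\to\mathbf R^l$, and let $\bar x$ be a point of
$$S=\{x\in X\mid F(x)=0\}.$$
A vector $d$ is *tangent* to $S$ at $\bar x$ if $\bar x+t_jd^j\in S$ for some sequences $t_j\to0+$ and $d^j\to d$. The tangent vectors form the *contingent cone* $T_S(\bar x)$. First-order optimality conditions for problems with feasible set $S$ are stated on this cone, so one wants to compute it from the derivatives of $F$ at $\bar x$.

If $F$ is smooth and $F'(\bar x)$ is onto, then $T_S(\bar x)=\ker F'(\bar x)$ by Lyusternik's theorem. Otherwise $\bar x$ is called *abnormal*. Let $R$ and $P$ be the orthogonal projectors onto $\operatorname{im}F'(\bar x)$ and onto its orthogonal complement, and put
$$\Phi(d)=F'(\bar x)d+\tfrac12PF''(\bar x)[d,d],\qquad T(\bar x)=\Phi^{-1}(0).$$
Then $T_S(\bar x)\subset T(\bar x)$. By the theorems of Tretyakov [15] and Avakov [3], a vector $d\in T(\bar x)$ is tangent if $\Phi'(d)$ is onto. This condition is called 2-regularity.

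Arutyunov and Izmailov [2] gave a test for tangency that can work without 2-regularity. It uses the third and fourth derivatives, in particular the vector
$$\eta(d)=\tfrac12RF''(\bar x)[d,d]+\tfrac16PF'''(\bar x)[d,d,d].$$
It applies only if a certain cone of multipliers of bounded index is pointed. See [1,4] for later work on abnormal points, and [13] for higher-order regularity along approximate solution curves.

These results bring in higher derivatives when the lower ones are too degenerate, and each leaves some degeneracies untreated. This suggests the following question. *If the first $k$ derivatives are arbitrary, how many further derivatives, chosen generically, determine $T_S(\bar x)$, and what is the cone?*

In finite dimensions, the question belongs to the theory of sufficient jets of Thom [14], Kuo [8] and Bochnak [5]. There one further derivative is enough. The finite-dimensional arguments use semialgebraic geometry or Sard's theorem, and the latter fails for polynomials on Hilbert space [9,10]. We know of no earlier treatment of the question in the Banach space setting of [2].

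For separable $X$ and $k\ge2$, we show that generic derivatives up to order $\lfloor3k/2\rfloor$ suffice (Section 3). This order is sharp for mappings from $\ell_2$ to $\mathbf R^8$ (Section 4). So one further derivative always suffices exactly when it is the third or the fourth, the two orders used in [2].

In particular, let $X$ be separable, let $F'(\bar x)$ and $F''(\bar x)$ be arbitrary, and let $F'''(\bar x)$ be generic. Then every $C^4$ mapping with these derivatives satisfies
$$T_S(\bar x)=\{d\in T(\bar x)\mid-\eta(d)\in N(d)\},\tag{1}$$
where the closed cone
$$N(d)=\{\lim\Phi(d^j)/t_j\mid d^j\to d,\ t_j\to0+\}$$
depends only on the first two derivatives. No regularity, index or pointedness assumption is needed. The tangent vectors in (1) need not be tangent to any arc in $S$, or to any finite-dimensional section of $S$.

We use the following conventions. From now on $\bar x=0$. *Generic* means outside a meager set, that is, outside a countable union of nowhere dense sets. Polynomials are continuous, and a homogeneous polynomial is normed by its supremum on the unit ball. The Euclidean norm is $|\cdot|$, and $B$ is the closed unit ball of $\mathbf R^l$.

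## 2. Allowed directions and auxiliary results

Fix integers $k\ge2$ and $m\ge k+1$, and a polynomial $p:X\to\mathbf R^l$ of degree at most $k$ with $p(0)=0$. Let $\mathcal E=\mathcal E_{k,m}(p)$ be the set of all jets
$$J=p+h_{k+1}+\dots+h_m,$$
where $h_i:X\to\mathbf R^l$ is a homogeneous polynomial of degree $i$. It is a complete metric space under the distance $\sum\|h_i-h_i'\|$. A jet $J$ *determines the contingent cone* in a class of mappings if $T_S(0)$ is the same for all $F$ in the class whose Taylor polynomial of order $m$ is $J$.

Define the cone of *allowed directions*
$$K(J)=\{d\in X\mid J(t_jd^j)=o(t_j^{k+1})\text{ for some }t_j\to0+,\ d^j\to d\}.$$
It depends only on $p+h_{k+1}$. The term comes from Fefferman and Shaviv [7], and the idea is present in the horn neighborhoods of [8]. Directly from the definitions (compare [7, Lemma 2.8]),
$$F(x)=J(x)+o(\|x\|^{k+1})\quad\Longrightarrow\quad T_S(0)\subset K(J).\tag{2}$$

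Suppose that $X$ is separable. A *basic cone* is a set
$$\Gamma=\{x\ne0\mid\|x/\|x\|-u\|<\sigma\},$$
where $u$ belongs to a fixed countable dense subset of the unit sphere and $\sigma\in(0,1/2)$ is rational. For each $\Gamma$, fix $\nu\in X^*$ with $\|\nu\|=\nu(u)=1$. Then $\|x\|/2\le\nu(x)\le\|x\|$ on $\Gamma$. A vector $d\neq0$ is tangent to $S$ if and only if every basic cone containing $d$ contains points of $S$ arbitrarily close to $0$.

We use Brouwer's theorem in the following form. If $\gamma>0$ and a continuous $g:B\to\mathbf R^l$ satisfies
$$|g(w)-\gamma w|\le\gamma,\quad\forall w\in B,\tag{3}$$
then $g$ has a zero, because $w\mapsto w-g(w)/\gamma$ maps $B$ into itself.

We claim no novelty for the next statement, but include a short proof.

**Proposition 2.1.** *Let $\dim X<\infty$. For every homogeneous polynomial $h$ of degree $k+1$ outside a meager set of measure zero, the equality $T_S(0)=K(p+h)$ holds for all continuous $F=p+h+o(\|x\|^{k+1})$.*

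**Proof.** We may take the norm to be Euclidean. We use three facts from [6]:

- semialgebraic families of nonempty sets have semialgebraic selections;
- the discontinuity set of a semialgebraic mapping has empty interior;
- $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$ for every nonempty semialgebraic set $\Sigma$.

Let $\mathcal H$ be the space of all $h$, and fix a basic cone $\Gamma$. Let $Z\subset\mathcal H\times(0,\infty)$ consist of the pairs $(h,t)$ for which $p+h$ has a zero $x\in\Gamma$ with $\nu(x)=t$. Let $\chi(h,t)$ be a semialgebraic selection of such a zero. Let $\Sigma$ be the union of the boundary of $Z$ in $\mathcal H\times(0,\infty)$ and the discontinuity set of $\chi$. Then $\dim\Sigma\le\dim\mathcal H$, so the closed set $\Sigma_0=\{h\mid(h,0)\in\overline\Sigma\}$ has positive codimension in $\mathcal H$.

Suppose that $h\notin\Sigma_0$ and that $K(p+h)$ meets $\Gamma$. Then there are $x^j\to0$ in $\Gamma$ and $v^j\to0$ in $\mathbf R^l$ such that $p+h+\nu^{k+1}v^j$ vanishes at $x^j$. Thus $(h,0)\in\overline Z$.

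For small $\gamma>0$, the connected set $\{h'\mid\|h'-h\|\le\gamma\}\times(0,\gamma)$ meets $Z$ and misses $\Sigma$. Hence it lies in $Z$, and $\chi$ is continuous on it. The points $x_t(w)=\chi(h-\gamma\nu^{k+1}w,t)$, $w\in B$, satisfy
$$(p+h)(x_t(w))=\gamma t^{k+1}w.$$
So $g(w)=t^{-k-1}F(x_t(w))$ satisfies (3) for all small $t$, and $F$ has zeros in $\Gamma$ arbitrarily close to $0$. It remains to exclude the sets $\Sigma_0$ for all basic cones and to use (2). □

In infinite dimensions we use hemispheres on which finitely many Hessians of $p$ are almost constant. This is an elementary instance of the Dvoretzky phenomenon for polynomials [12], combined with Mazur's construction of basic sequences [11]. What matters is that the constant values $q(x)$ are fixed before the finite set is chosen, and that the bounds do not depend on its size.

**Lemma 2.1.** *Let $\dim X=\infty$. There exist a mapping $q:X\to\mathbf R^l$, continuous at $0$, and a constant $C_l$ depending only on $l$, with the following property.*

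*Let $\Xi\subset X$ be finite, let $Y\subset X$ be a closed subspace of finite codimension, and let $\sigma>0$. Then there are a continuous mapping $e:B\to Y$ and a linear operator $\pi:X\to\mathbf R^l$ such that, for all $w\in B$ and $x\in\Xi$,*
$$\|e(w)\|\le C_l,\qquad\|\pi\|\le C_l,\qquad\pi e(w)=w,\qquad\pi x=0,$$
$$|p''(x)[e(w),e(w)]-q(x)|\le\sigma.$$

**Proof.** For a closed subspace $Y'$ of finite codimension, consider the functions $x\mapsto p''(x)[e,e]$ with $e\in Y'$, $\|e\|=1$. Let $\mathcal C(Y')$ be their closure in the topology of pointwise convergence. These sets are nonempty, compact by Tychonoff's theorem, and have the finite intersection property. Choose $q$ in their intersection. Then $|q(x)-q(0)|\le\|p''(x)-p''(0)\|$, so $q$ is continuous at $0$.

We choose unit vectors $e_0,\dots,e_l\in Y$ successively. Let $G_a$ be the span of $\Xi$ and of the $e_b$ with $b<a$. Take finitely many functionals $f$ of norm one such that $\max_f|f(g)|\ge\|g\|/2$ on $G_a$. By the choice of $q$, there is a unit vector $e_a\in Y$, annihilated by these functionals, such that
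$$p''(x)[e_b,e_a]=0\quad(b<a),\qquad|p''(x)[e_a,e_a]-q(x)|\le\sigma,\qquad\forall x\in\Xi.$$
In particular, $\|g\|\le2\|g+ce_a\|$ for all $g\in G_a$ and $c\in\mathbf R$.

Apply this inequality to the partial sums of $\xi=g+\sum_{a=0}^lw_ae_a$, where $g\in G_0$. It gives $|w_a|\le2^{l+2}\|\xi\|$. Put $\pi\xi=(w_1,\dots,w_l)$, and extend each component of $\pi$ to $X$ by the Hahn–Banach theorem. Finally, set
$$e(w)=\sqrt{1-|w|^2}\,e_0+\sum_{a=1}^lw_ae_a.$$
For $x\in\Xi$, the vector $p''(x)[e(w),e(w)]$ is a convex combination of the vectors $p''(x)[e_a,e_a]$. This gives the last inequality. □

## 3. Tangent vectors for generic jets

Put
$$\kappa=\frac{3k+1}2.$$
Note that $\kappa>k+1$, since $k\ge2$.

**Theorem 3.1.** *Let $X$ be separable, and let $k\ge2$, $m\ge k+1$ and $p$ be arbitrary. Then a generic $J\in\mathcal E_{k,m}(p)$ has the following property. Let $F$ be continuous near $0$, and suppose that*
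$$F(x)=J(x)+D(x)+O(\|x\|^\rho)\quad\text{for some }\rho>\kappa,\tag{4}$$
*where $D$ is any homogeneous polynomial of degree $\kappa$ if $k$ is odd, and $D=0$ if $k$ is even. Then*
$$T_S(0)=K(J).$$

The exponent arises as follows. Near a point of norm $t$, a step of length $t^{(k+1)/2}$ in the kernel of the derivative changes $J$ by $O(t^{k+1})$, which $h_{k+1}$ can absorb. Across such steps, a change in $h_{k+1}$ produces a variation of order $t^k\cdot t^{(k+1)/2}=t^\kappa$. The term $D$ has this same order, so we prepare a separate scale $t$ for each of its possible approximate values.

**Proof.** By Proposition 2.1 we may assume that $\dim X=\infty$.

*Step 1: reduction.* For a positive integer $n$, let $\mathcal R_n$ be the set of continuous mappings $r$ on the ball $\|x\|\le1/n$ such that
$$|r(x)-D(x)|\le\|x\|^{\kappa+1/n}$$
for some $D$ as in the theorem with $\|D\|\le n$. If (4) holds, then $F-J\in\mathcal R_n$ for all large $n$.

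For a basic cone $\Gamma$, let $\mathcal O(\Gamma,n)$ be the interior of the set
$$\{J\in\mathcal E\mid\text{for every }r\in\mathcal R_n,\ J+r\text{ has a zero }x\in\Gamma\text{ with }\|x\|\le1/n\}.$$
For $U\subset X$, put $\mathcal A(U)=\{J\in\mathcal E\mid K(J)\cap U\ne\emptyset\}$. We shall prove that
$$\mathcal A(\Gamma)\setminus\mathcal O(\Gamma,n)\quad\text{is meager}.\tag{5}$$
If $J$ lies outside the countably many sets (5), then $K(J)\subset T_S(0)$ for every $F$ satisfying (4). Together with (2), this gives the theorem.

Fix $\Gamma$ and $n$, and write $\mathcal O=\mathcal O(\Gamma,n)$. The boundary of the open set $\mathcal O$ is nowhere dense. It therefore suffices to fix $\delta>0$ and show that $\mathcal A(\Gamma)$ has meager intersection with the open set
$$\mathcal E_\delta=\{J\mid\operatorname{dist}(J,\mathcal O)>\delta\}.$$
Here $\mathcal E_\delta=\mathcal E$ if $\mathcal O=\emptyset$.

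Take $q$ and $C_l$ from Lemma 2.1. Choose $\varepsilon\in(0,1)$ such that
$$\tfrac12\varepsilon^2|q(0)|+\varepsilon C_l<\delta,\tag{6}$$
and put $\gamma=\varepsilon^2$.

The polynomials $D$ with $\|D\|\le n$ have a common Lipschitz constant on each bounded set. Hence the slice $\Gamma\cap\{\nu=1\}$ can be covered by countably many relatively open sets $U$ with two properties: $U$ has positive distance from $X\setminus\Gamma$, and every such $D$ has oscillation at most $\gamma/4$ on $U$.

The set $\mathcal A(\Gamma)$ is the union of the sets $\mathcal A(U)$. So it is enough to show that each $\mathcal A(U)\cap\mathcal E_\delta$ is nowhere dense. Suppose not. Then, for some $U$, the set $\mathcal A(U)$ is dense in a nonempty bounded open set $\mathcal U\subset\mathcal E_\delta$.

*Step 2: prescribed values at finitely many scales.* Let $v_1,\dots,v_M$ be a $\gamma/4$-net of the ball of radius $2^\kappa n$ in $\mathbf R^l$. This ball contains $D(U)$ whenever $\|D\|\le n$. For $J\in\mathcal E$, write
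$$\tilde J(x)=J(x)+\tfrac12\varepsilon^2\nu(x)^{k+1}\big(q(x)-q(0)\big).$$
Let $t_0>0$ be small; it is specified below. Let $\mathcal W_i$ be the set of $J\in\mathcal U$ such that
$$|t^{-\kappa}\tilde J(td)+v_i|<\gamma/8\quad\text{for some }t\in(0,t_0),\ d\in U.\tag{7}$$
This set is open, and we claim that it is dense in $\mathcal U$.

Let $J\in\mathcal A(U)\cap\mathcal U$. After normalizing by $\nu$, and since $q$ is continuous at $0$, we obtain $t_j\to0+$ and $d^j\in U$ with $\tilde J(t_jd^j)=o(t_j^{k+1})$. As $\kappa>k+1$,
$$c^j=-t_j^{-k-1}\big(\tilde J(t_jd^j)+t_j^\kappa v_i\big)\to0.$$
For the jet $J+\nu^{k+1}c^j$, the left-hand side of (7) vanishes at $(t_j,d^j)$. This proves the claim.

We can therefore choose $J\in\mathcal W_1\cap\dots\cap\mathcal W_M$. From now on, $(t_i,d_i)$ denotes a pair satisfying (7) for this $J$ and for $v_i$, and $x_i=t_id_i$.

*Step 3: one perturbation for all the scales.* Apply Lemma 2.1 with
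$$\Xi=\{x_1,\dots,x_M\},\qquad Y=\ker\nu\cap\bigcap_i\ker J'(x_i),\qquad\sigma=\min_it_i^{k-1}.$$
Define
$$J^*(x)=J(x)-\tfrac12\varepsilon^2\nu(x)^{k+1}q(0)+\varepsilon\nu(x)^k\pi x,$$
$$\varphi_i(w)=x_i+\varepsilon t_i^{(k+1)/2}e(w),\qquad w\in B.$$
By (6), the distance from $J^*\in\mathcal E$ to $J$ is less than $\delta$.

Below, the constants in the $O$-terms depend only on $p,k,m,l,n$ and $\mathcal U$. In particular, they do not depend on $t_0$ or on the choice of $J$ and the $x_i$.

We have $J'(x_i)e(w)=0$ and $J''(x_i)=p''(x_i)+O(t_i^{k-1})$. Taylor's formula and Lemma 2.1 give
$$J(\varphi_i(w))=J(x_i)+\tfrac12\varepsilon^2t_i^{k+1}q(x_i)+O\big(t_i^{2k}+t_i^{3(k+1)/2}\big).$$
Both exponents in the remainder are at least $\kappa+1/2$. Moreover, $\nu(\varphi_i(w))=t_i$ and $\pi\varphi_i(w)=\varepsilon t_i^{(k+1)/2}w$. Consequently
$$t_i^{-\kappa}J^*(\varphi_i(w))=t_i^{-\kappa}\tilde J(x_i)+\gamma w+O(t_i^{1/2}).$$
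We also have $\varphi_i(w)/t_i=d_i+O(t_i^{1/2})$.

So if $t_0$ was chosen small enough, then for all $i$ and all $w\in B$ we have $\varphi_i(w)\in\Gamma$, $\|\varphi_i(w)\|\le1/n$, and
$$|t_i^{-\kappa}J^*(\varphi_i(w))+v_i-\gamma w|<\gamma/4,\tag{8}$$
$$|t_i^{-\kappa}r(\varphi_i(w))-D(d_i)|=O\big(t_i^{1/n}+t_i^{1/2}\big)\le\gamma/4.\tag{9}$$
Here (9) holds for every $r\in\mathcal R_n$ and its associated $D$. The finitely many sets $\varphi_i(B)$ are compact, so (8) remains true when $J^*$ is replaced by any $\hat J$ in some neighborhood of $J^*$.

*Step 4: conclusion.* Take such a $\hat J$ and any $r\in\mathcal R_n$. Choose $i$ with $|D(d_1)-v_i|\le\gamma/4$. By the choice of $U$, we have $|D(d_i)-v_i|\le\gamma/2$. By (8) and (9), the mapping
$$g(w)=t_i^{-\kappa}(\hat J+r)(\varphi_i(w))$$
satisfies (3), and hence has a zero. Thus $J^*\in\mathcal O$, which contradicts $J\in\mathcal E_\delta$. This proves (5). □

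For $k=2$, the theorem can be written in terms of the objects of [2].

**Corollary 3.1.** *Let $X$ be separable, and let $F'(0)$ and $F''(0)$ be prescribed arbitrarily. For a generic choice of $F'''(0)$, formula (1) holds for every mapping $F$ of class $C^{3,\theta}$, $\theta>1/2$, that vanishes at $0$ and has these three derivatives. In particular, it holds for every such $F$ of class $C^4$.*

**Proof.** Take $k=2$ and $m=3$. Then $\kappa=7/2$, and (4) holds with $\rho=3+\theta$. It remains to identify $K(J)$ with the right-hand side of (1). We have
$$t^{-2}RJ(t\xi)+t^{-3}PJ(t\xi)=t^{-1}\Phi(\xi)+\eta(\xi)+\tfrac t6RF'''(0)[\xi,\xi,\xi].\tag{10}$$
If $d\in K(J)$, then (10) gives $\Phi(d^j)/t_j\to-\eta(d)$ along the corresponding sequences. In particular, $\Phi(d)=0$.

Conversely, let $\Phi(d^j)/t_j\to-\eta(d)$ with $d^j\to d$ and $t_j\to0+$. By (10),
$$RJ(t_jd^j)=o(t_j^2),\qquad PJ(t_jd^j)=o(t_j^3).$$
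The mapping $RJ:X\to\operatorname{im}F'(0)$ has surjective derivative at $0$. Lyusternik's distance estimate therefore provides points $x^j=t_jd^j+o(t_j^2)$ with $RJ(x^j)=0$. Since $(PJ)'(0)=0$, we still have $PJ(x^j)=o(t_j^3)$. Hence $d\in K(J)$. □

The cone $N(d)$ is easy to compute in the most degenerate directions. If $F'(0)d=0$ and $PF''(0)[d,\cdot]=0$, then
$$N(d)=\operatorname{im}F'(0)+\operatorname{cl}\{PF''(0)[\xi,\xi]\mid\xi\in\ker F'(0)\}.\tag{11}$$
Indeed, in this case $\Phi(d+x)=\Phi(x)$. Taking $x=\sqrt{2t}\,\xi+t\zeta$, with $\xi\in\ker F'(0)$ and $\zeta\in X$, gives one inclusion. For the other, suppose that $x^j\to0$ and $\Phi(x^j)=O(t_j)$. Then $x^j$ is within $O(t_j)$ of some $\xi^j\in\ker F'(0)$, and $PF''(0)[x^j,x^j]=PF''(0)[\xi^j,\xi^j]+o(t_j)$.

**Example 3.1.** Let $X=\mathbf R^4$ and $l=3$, and let $F\in C^4$ have the second-order Taylor polynomial $(x_2x_3,\,x_3x_1,\,x_1x_2)$. For $d=(0,0,0,\pm1)$, formula (11) gives $N(d)=\{v\mid v_1v_2v_3\ge0\}$. For a generic third derivative, exactly one of these two vectors is tangent, namely the one with $\eta_1(d)\eta_2(d)\eta_3(d)<0$. The cone of multipliers in [2, Corollary 3.1] is here a closed half-space with the origin removed, so that test does not apply.

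## 4. Sharpness

A single quadratic mapping shows that $\kappa$ cannot be lowered for any $k\ge2$. Let $X=\mathbf R^5\times\ell_2$, with points $x=(t,s,u,z,\zeta,y)$, and let $(e_i)$ now denote the standard basis of $\ell_2$. Put
$$a_i=1/i,\qquad b_i=\exp(-i),\qquad\beta_i=a_i^2b_i,$$
and let $(\omega_i)$ enumerate the rationals in $(0,1)$. Define $Q:X\to\mathbf R^8$ by
$$\begin{aligned}
Q_1&=s^2-tu,&Q_2&=\textstyle\sum y_i^2-s^2,\\
Q_3&=\textstyle\sum a_iy_i^2-su,&Q_4&=\textstyle\sum a_i^2y_i^2-u^2,\\
Q_5&=\textstyle\sum b_iy_i^2-tz,\qquad&Q_6&=\textstyle\sum\omega_ib_iy_i^2-t\zeta,\\
Q_7&=z^2,&Q_8&=z\zeta.
\end{aligned}$$
The vectors
$$d_n^\pm=(1,\,a_n,\,a_n^2,\,\beta_n,\,\omega_n\beta_n,\,\pm a_ne_n)$$
converge to $\bar d=(1,0,0,0,0,0)$, and
$$Q(d_n^\pm)=\beta_n^2(0,\dots,0,1,\omega_n).\tag{12}$$
We first show that the relevant approximate zeros of $Q$ stay close to these vectors.

**Lemma 4.1.** *Consider sequences $\xi=(1,s,u,z,\zeta,y)\to\bar d$ and $\tau\to0+$, with the sequence index suppressed. Suppose that $Q(\xi)/\tau^2\to v$, where $v_7>0$. Then there are integers $n\to\infty$ and signs such that $\beta_n/\tau\to\sqrt{v_7}$ and*
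$$\|\xi-d_n^\pm\|=O(n^2\beta_n),\qquad|z-\beta_n|+|\zeta-\omega_n\beta_n|=O(n^4\beta_n^2).\tag{13}$$

**Proof.** Put $L=\log(1/\tau)$, and let $c$ denote positive constants. With the $Q_i$ evaluated at $\xi$,
$$\sum(a_i-s)^2y_i^2=Q_4-2sQ_3+s^2Q_2+Q_1^2=O(\tau^2).\tag{14}$$
The fifth component gives $z=\sum b_iy_i^2+O(\tau^2)$. Together with the seventh, this yields $z/\tau\to\sqrt{v_7}$.

The indices $i>2L$ contribute $O(\tau^2)$ to $\sum b_iy_i^2$. Hence $y_n^2\ge c\tau/L$ for some $n\le2L$, and (14) gives $|s-a_n|=O(\sqrt{\tau L})$. For $i\ne n$ we have $|a_i-a_n|\ge1/(n(n+1))$, and so $|a_i-s|\ge cL^{-2}$. By (14) and the second component,
$$\sum_{i\ne n}y_i^2=O(\tau^2L^4),\qquad y_n^2=s^2+O(\tau^2L^4)\ge cL^{-2}.$$
Using (14) again, we get $s=a_n+O(\tau L)$. It follows that $|y_n|=a_n+O(\tau L)$ and $u=a_n^2+O(\tau L)$.

The fifth and sixth components now give
$$z=\beta_n\big(1+O(\tau L^2)\big)+O(\tau^2L^4),\qquad\zeta=\omega_n\beta_n\big(1+O(\tau L^2)\big)+O(\tau^2L^4).$$
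Therefore $\beta_n/\tau\to\sqrt{v_7}$, whence $n/L\to1$. The estimates above now yield (13). □

Let $V$ be the set of $v\in\mathbf R^8$ such that
$$0<v_8<v_7,\qquad(v_2,v_3,v_4)=\sum_{i=1}^3c_i(1,a_i,a_i^2)\quad\text{with }c_1,c_2,c_3>0.$$
It is nonempty and open, because the three vectors in the sum are linearly independent. Regard $Q$ as a polynomial of degree at most $k$, and put
$$\mathcal V=\{J\in\mathcal E_{k,m}(Q)\mid-h_{k+1}(\bar d)\in V\}.$$
This is a nonempty open subset of $\mathcal E_{k,m}(Q)$.

**Theorem 4.1.** *Let $k\ge2$, $m\ge k+1$ and $J\in\mathcal V$. Then the following hold.*

(a) *$\bar d\in K(J)$.*

(b) *If $k+1\le\rho<\kappa$, then for almost every $c\in\mathbf R$ the vector $\bar d$ is not tangent to the zero set of*
$$F_c(x)=J(x)+(0,\dots,0,c|t|^\rho).$$

(c) *If $F=J+o(\|x\|^{k+1})$, then $S$ contains no arc $x(\sigma)=\sigma\bar d+o(\sigma)$, $\sigma\to0+$. Moreover, $\bar d\notin T_{S\cap E}(0)$ for every finite-dimensional subspace $E$.*

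**Proof.** Put $v=-h_{k+1}(\bar d)$ and $\alpha=(k-1)/2=\kappa-k-1$. For $t>0$ and $\tau=t^\alpha$,
$$t^{-k-1}J(t\xi)=\tau^{-2}Q(\xi)+H(t,\xi),\qquad H(t,\xi)=\sum_{i=k+1}^mt^{i-k-1}h_i(\xi).\tag{15}$$
The polynomial $H$ is Lipschitz on bounded sets, and $H(0,\bar d)=-v$.

(a) Let $\bar y\in X$ have $y$-component $\sum_{i\le3}\sqrt{c_i}\,e_i$ and all other components zero. Since $Q'(\bar d)x=(-u,0,0,0,-z,-\zeta,0,0)$, there is $\bar w\in X$ with
$$Q(\bar y)+Q'(\bar d)\bar w=(v_1,\dots,v_6,0,0).$$
Let $n\to\infty$ along a subsequence on which $\omega_n\to v_8/v_7$. Put
$$\tau_n=\beta_n/\sqrt{v_7},\qquad\xi_n=d_n^++\tau_n\bar y+\tau_n^2\bar w.$$
For $n>3$ we have $Q'(d_n^+)\bar y=0$. Hence, by (12),
$$\tau_n^{-2}Q(\xi_n)=\tau_n^{-2}Q(d_n^+)+Q'(d_n^+)\bar w+Q(\bar y+\tau_n\bar w)\to v.$$
Now (15), with $t_n=\tau_n^{1/\alpha}$, shows that $\bar d\in K(J)$.

(b) Put $\theta=\rho-k-1\in[0,\alpha)$. For each $n$ and each sign, define
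$$\psi(t)=t^{-2\alpha}Q(d_n^\pm)+H(t,d_n^\pm),\qquad I_n=\{t>0\mid v_7/2\le\beta_n^2t^{-2\alpha}\le2v_7\}.$$
Fix $C>0$. Let $Z_n^\pm$ be the set of $c\in[-C,C]$ for which some $t\in I_n$ satisfies
$$|\psi_7(t)|\le n^5\beta_n,\qquad|\psi_8(t)+ct^\theta|\le n^5\beta_n.\tag{16}$$

Suppose that $|c|\le C$ and that $\bar d$ is tangent to the zero set of $F_c$. Then $F_c$ has a sequence of zeros $t\xi$ with $t\to0+$, $\xi\to\bar d$, and the first coordinate of $\xi$ equal to $1$. By (15), $Q(\xi)/\tau^2$ converges to a vector with seventh component $v_7$. Lemma 4.1 shows that the last two components of (15) differ from those of $\psi(t)$ by $O(n^4\beta_n)$. Thus $c\in Z_n^+\cup Z_n^-$ for infinitely many $n$.

It remains to estimate these sets. For large $n$ and $t\in I_n$, (12) gives
$$t\psi_7'(t)=-2\alpha\beta_n^2t^{-2\alpha}+O(t)\le-\alpha v_7/2,\qquad t\psi_8'(t)=O(1).$$
Let $(c,t)$ and $(c',t')$ both satisfy (16), with the same $n$ and the same sign. The first inequality in (16) gives $|\log t-\log t'|=O(n^5\beta_n)$. The second then gives $|c-c'|\,t^\theta=O(n^5\beta_n)$. Since $t^\alpha$ is comparable to $\beta_n$ on $I_n$,
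$$\operatorname{diam}Z_n^\pm=O\big(n^5\beta_n^{1-\theta/\alpha}\big).$$
These bounds are summable. By the Borel–Cantelli lemma, almost every $c\in[-C,C]$ lies in only finitely many of the sets $Z_n^\pm$. As $C$ is arbitrary, (b) follows.

(c) By (15), Lemma 4.1 applies to every sequence of zeros of $F$ approaching $0$ in the direction $\bar d$.

Suppose that an arc exists. Choose $\sigma_j$ with $\sqrt{v_7}\,\sigma_j^\alpha=\beta_j/2$. The lemma, applied to the zeros $x(\sigma_j)$, gives indices $n_j$ with $\beta_{n_j}/\beta_j\to1/2$. This is impossible, since $\beta_{n+1}/\beta_n\le\exp(-1)$ for all $n$.

Finally, along any sequence of zeros as above, (13) shows that $y/\|y\|$ differs from $\pm e_n$ by $o(1)$, with $n\to\infty$. These unit vectors have no convergent subsequence, so the zeros cannot lie in a finite-dimensional subspace. □

Theorems 3.1 and 4.1 together answer the question of Section 1.

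**Corollary 4.1.** *Let $k\ge2$ and $m\ge k+1$. Consider the following assertion: for every separable Banach space $X$, every $l$ and every $p$, a generic jet in $\mathcal E_{k,m}(p)$ determines the contingent cone.*

(a) *In the class $C^\infty$, the assertion holds if and only if $m\ge\lfloor3k/2\rfloor$.*

(b) *For $k=2$ and $m=3$, it holds in the class $C^{3,\theta}$ if $\theta>1/2$, and fails if $0<\theta<1/2$.*

**Proof.** The inequality $m\ge\lfloor3k/2\rfloor$ is equivalent to $m+1\ge\kappa$. Let $F\in C^\infty$ have Taylor polynomial $J$. If $m+1>\kappa$, then (4) holds with $D=0$. If $m+1=\kappa$, it holds with $D$ equal to the next Taylor term. Theorem 3.1 gives the positive part of (a), and Corollary 3.1 gives that of (b).

For the negative parts, take $p=Q$. By Theorems 3.1 and 4.1(a), for a generic $J$ in the open set $\mathcal V$ the vector $\bar d$ is tangent to the zero set of $J$ itself. Apply Theorem 4.1(b) with $\rho=m+1<\kappa$ in case (a), and with $\rho=3+\theta<7/2$ in case (b). In case (a), replace $|t|^\rho$ by $t^\rho$, which changes nothing for $t>0$. We obtain a mapping of the required class, with Taylor polynomial $J$, for which $\bar d$ is not tangent. So the jets that fail to determine the cone form a nonmeager set. □

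The example also shows that the sequential notion of tangency is essential. For $k=2$, $m=3$ and a generic $J\in\mathcal V$, the vector $\bar d$ is tangent to the zero set of every $C^4$ mapping with jet $J$. By Theorem 4.1(c), no criterion that produces an arc, or that produces zeros in a finite-dimensional subspace, can detect it.

Baire genericity is essential as well. By Theorem 4.1(b) with $\rho=k+1$, the jets in $\mathcal V$ that satisfy the conclusion of Theorem 3.1 meet every line parallel to $(0,\dots,0,t^{k+1})$ in a set of measure zero. In particular, "generic" cannot be replaced by "in an open dense set".

Theorem 3.1 gives no test for whether a particular jet is exceptional, so it complements the criteria of [2] and does not replace them. We have not decided the borderline class $C^{3,1/2}$ or the case of nonseparable $X$.
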